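# In-Phase/Quadrature Spectrum Balancing: Polynomial-Time Optimization and Approximate Capacity of Large Binders With Worst-Case Quadrature Crosstalk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal spectrum balancing (OSB) is the usual benchmark for digital subscriber line (DSL) modems without signal coordination, and it is NP-hard in the number of lines. This paper considers far-end crosstalk that is in quadrature with the direct signal, as in the first-order coupled-line model. Giving the in-phase and quadrature components separate spectra then yields a rate region that contains the OSB region and gives every line half of its crosstalk-free rate. With continuous bitloading, this region can be optimized in time polynomial in the number of lines. The main result is a converse. Suppose that the transmitters know only upper bounds on the crosstalk magnitudes, and that the lines form classes of at least $q\ge3$ identical lines with equal rates. Then the region of each tone is within $\log_2 6+3L/(q-2)$ bits per line of that tone's Shannon capacity region, where $L$ is the largest crosstalk-free rate. The number of classes and their couplings are arbitrary, and a term of order $L/q$ is necessary. A two-tone version, with a larger gap, covers arbitrary phases when all couplings are proportional to frequency. For arbitrary channels under spectral masks, the same computation gives conventional spectra whose crosstalk loss is at most twice the minimum, and any smaller factor is unique-games-hard.**

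***Index Terms*—Capacity region, compound channel, digital subscriber line (DSL), dynamic spectrum management, interference alignment, submodular optimization.**

## I. Introduction

CROSSTALK limits the rates in a DSL binder. When the modems cannot process their signals jointly, the established remedy is to shape their spectra. Cendrillon, Yu, Moonen, Verlinden, and Bostoen [1] showed how to do this optimally, by separating the problem across tones with a dual decomposition.

Their work leaves two questions. First, the search on each tone is exponential in the number of lines $N$. The problem was later proved NP-hard [2], and practical algorithms such as [3], [4] have no general guarantee of global optimality. Second, OSB is optimal only for conventional modems. How far is it from the best that any code can do without signal coordination?

This paper shows that the two questions have a common answer in the first-order model of far-end crosstalk. OSB uses only the magnitudes of the crosstalk channels, but the model also fixes their phases. The in-phase (I) component of one line disturbs only the quadrature (Q) components of the others, and conversely. With separate I and Q spectra, the binder becomes two copies of itself, each disturbing only the other. Call its rate region the *doubled region*. The results are as follows.

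1. With quadrature crosstalk, the doubled region is achievable. It contains the OSB region, and its sum rate can be larger by a factor proportional to $N$. For couplings that are proportional to frequency and have arbitrary phases, it is achievable up to a stated gap by pairing tones (*Theorem 1*).
2. With continuous bitloading, it can be optimized in polynomial time for every matrix of crosstalk magnitudes (*Theorem 2*). It contains every single-tone scheme that uses Gaussian signals under the mask and treats crosstalk as noise (*Theorem 3*).
3. On a single tone with quadrature crosstalk, it is the Shannon capacity region to within $\log_26+3L/(q-2)$ bits per line. This assumes classes of at least $q\ge3$ identical lines with equal rates, and transmitters that know only bounds on the crosstalk magnitudes (*Theorem 4*). The gap is below 3.6 bits once $q\ge 3L+2$, whatever the number of classes and their couplings.
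4. On every channel with mask constraints, the doubled region yields conventional spectra with at most twice the smallest crosstalk loss (*Theorem 5*).

The converse covers a single tone, or a band with nearly flat noise and masks. Joint coding across dissimilar bands is not characterized. Real cables also depart from the first-order model, as discussed in Section V-C.

The half-rate scheme is not new. Cadambe and Jafar [5] introduce interference alignment with a channel whose cross gains equal $\sqrt{-1}$. Ergodic alignment [6] obtains a similar effect by pairing fading states, and alignment for DSL was considered in [7]. The contribution here is the entire rate region for arbitrary strengths, its computation, and its converse.

Earlier constant-gap results restrict the network. They cover two users [8], many-to-one channels [9], or strengths that satisfy the condition of [10], where the gap is $\log_2(3N)$ bits. Noisy-interference results [11] determine the sum capacity for weak crosstalk. When only magnitudes are known and the phases are unrestricted, general topologies lead to index coding [12]. Other converses under channel uncertainty appear in [13]. We know of no earlier approximation to the capacity region that allows arbitrary couplings among any number of classes, with a gap independent of that number. The doubling construction and its factor of two come from the vertex cover problem [14], [15].

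Section II gives the system model, and Section III defines the rate regions. Section IV contains the main results, Section V evaluates them, and Section VI concludes. The converse is proved in the Appendix.

## II. System Model

The $N$ lines use synchronized discrete multitone (DMT) modulation. After scaling at each modem, tone $k$ is

$$y_k^n=x_k^n+\sum_{m\ne n}g_k^{n,m}x_k^m+z_k^n. \tag{1}$$

The noise $z_k^n$ is circular Gaussian with variance $\sigma_k^n>0$, and the spectral mask is $\mathcal E|x_k^n|^2\le P_k^n$. Let $A_k^{n,m}\triangleq|g_k^{n,m}|^2$, with $A_k^{n,n}=0$. Every channel with nonzero direct gains has this form. Rates are in bits per tone per DMT symbol, and $\log$ has base 2.

Two families of channels are of particular interest.

- **(Q) Quadrature crosstalk:** $g_k^{n,m}=jc_k^{n,m}$, with arbitrary real $c_k^{n,m}$.
- **(F) Common frequency law:** $g_k^{n,m}=f_kc^{n,m}$, where $f_k$ is the frequency of tone $k$ and the $c^{n,m}$ are arbitrary complex numbers.

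Both arise from the first-order model of far-end crosstalk [16]. Let $t_m$ and $r_n$ be the positions of transmitter $m$ and receiver $n$ along the direction of transmission, and let $\gamma(f)$ be the propagation constant shared by the pairs. The model is

$$h^{n,n}(f)=e^{-\gamma(f)(r_n-t_n)},\qquad h^{n,m}(f)=jf\,c^{n,m}e^{-\gamma(f)(r_n-t_m)}.$$

Let transmitter $m$ multiply by $e^{-\gamma(f)t_m}$ and receiver $n$ by $e^{\gamma(f)r_n}$. This gives (1) with $g_k^{n,m}=jf_kc^{n,m}$, and changes only the noise levels and masks. Remote terminals and near–far layouts are therefore included. Purely reactive coupling between pairs of real characteristic impedance makes $c^{n,m}$ real, which gives (Q). An arbitrary phase for each pair of lines gives (F).

The schemes below need a common timing and phase reference. The modems exchange no data.

## III. Spectrum Management

### A. Rate Regions

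Fix a tone and omit $k$. For vectors of power spectral densities (PSDs) $\mathbf 0\le\mathbf s,\mathbf s'\le\mathbf P$, define

$$b_n(\mathbf s,\mathbf s')\triangleq\log\left(1+\frac{s^n}{\Gamma\,(\sigma^n+(A\mathbf s')^n)}\right),\qquad \rho_n(\mathbf s,\mathbf s')\triangleq\frac{b_n(\mathbf s,\mathbf s')+b_n(\mathbf s',\mathbf s)}{2}. \tag{2}$$

Here $\Gamma\ge1$ is the signal-to-noise ratio (SNR) gap, and bitloading is continuous. Statements about Shannon capacity use $\Gamma=1$.

The *OSB region* $\mathbb B$ consists of the rate vectors dominated by a convex combination of points $\boldsymbol\rho(\mathbf s,\mathbf s)$. The *doubled region* $\mathbb D$ is defined in the same way from all points $\boldsymbol\rho(\mathbf s,\mathbf s')$. Convex combinations are realized by time sharing, or by sharing similar tones as in [1]. The regions of a multitone binder are the sums of the regions of its tones.

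Clearly $\mathbb B\subseteq\mathbb D$. The crosstalk-free rate of line $n$ is $C_n\triangleq\log(1+P^n/(\Gamma\sigma^n))$, and the *crosstalk loss* at rate $R_n$ is $C_n-R_n$. Note that $\rho_n(\mathbf P,\mathbf 0)=C_n/2$ for every $n$ and every $A$.

### B. Structure of the Doubled Region

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

*Lemma 1:* Each $\rho_n$ is supermodular as a function of $(\mathbf s,-\mathbf s')$. Moreover,

$$\rho_n(\mathbf s\vee\mathbf s',\mathbf s\wedge\mathbf s')\ge\rho_n(\mathbf s,\mathbf s')\quad\forall n. \tag{3}$$

*Proof:* Put $I=\Gamma(\sigma^n+(A\mathbf s')^n)$. Up to a positive factor, $b_n=\ln(I+s^n)-\ln I$, and

$$\frac{\partial^2b_n}{\partial s^n\,\partial s'^m}=-\frac{\Gamma A^{n,m}}{(I+s^n)^2}\le0,\qquad \frac{\partial^2b_n}{\partial s'^m\,\partial s'^l}=\Gamma^2A^{n,m}A^{n,l}\left(\frac1{I^2}-\frac1{(I+s^n)^2}\right)\ge0.$$

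All mixed derivatives with respect to $(\mathbf s,-\mathbf s')$ are thus nonnegative. The same holds for $b_n(\mathbf s',\mathbf s)$. This implies supermodularity [17].

In this order, the join and meet of $(\mathbf s,\mathbf s')$ and $(\mathbf s',\mathbf s)$ are $(\mathbf s\vee\mathbf s',\mathbf s\wedge\mathbf s')$ and $(\mathbf s\wedge\mathbf s',\mathbf s\vee\mathbf s')$. Since $\rho_n$ is symmetric in its two arguments, the supermodular inequality gives (3). ■

Hence only pairs with $\mathbf s\ge\mathbf s'$ need to be considered.

### C. Complexity of Conventional Spectrum Balancing

Family (Q) does not make OSB easier. Following the independent-set reduction of [2], take a graph on the lines. Set $\sigma^n=P^n=\Gamma=1$, with $g^{n,m}=jN$ on the edges and zero elsewhere.

Two adjacent lines cannot both have a signal-to-interference-plus-noise ratio (SINR) above $N^{-2}$. So the lines whose rate exceeds $\log(1+N^{-2})$ form an independent set. Conversely, an independent set at full power carries one bit per line. Up to $O(1/N)$, the largest sum rate is therefore the independence number, and the smallest total loss is the size of a minimum vertex cover.

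It follows that approximating the OSB sum rate within $N^{1-\epsilon}$ is NP-hard [18]. Approximating the total loss within $2-\epsilon$ is NP-hard under the unique games conjecture [19], a proof of which has been announced [20].

## IV. In-Phase/Quadrature Spectrum Balancing

Section IV-A shows how to reach the doubled region, and Section IV-B shows how to optimize over it. Sections IV-C and IV-D bound what other schemes can achieve. Section IV-E returns to conventional modems.

### A. Achievability

*Theorem 1:*

(a) On a tone of type (Q), every point of $\mathbb D$ is achievable. In particular, transmitting only on the I component gives each line $C_n/2$, for any number of lines and any couplings.

(b) Under (F), take two tones with frequency ratio $\kappa>1$ and the same noise levels and masks. Form $\mathbb D$ from the couplings on the lower tone. Every point of $\mathbb D$, reduced in each coordinate by

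$$\delta(\kappa)\triangleq\log\max\left\{\Big(\frac{\kappa+1}{\kappa-1}\Big)^2,\ \kappa^2+3\kappa+1\right\},$$

is achievable per tone. A rule that does not depend on the couplings gives line $n$

$$\frac12\log\left(1+\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\frac{P^n}{\Gamma\sigma^n}\right)\ \text{bits per tone}. \tag{4}$$

In both parts, the transmitters need only upper bounds on the crosstalk magnitudes.

*Proof:* (a) Let the I and Q components of $x^n$ be independent Gaussian signals with variances $s^n/2$ and $s'^n/2$. Then

$$\operatorname{Re}y^n=\operatorname{Re}x^n-\sum_mc^{n,m}\operatorname{Im}x^m+\operatorname{Re}z^n,\qquad \operatorname{Im}y^n=\operatorname{Im}x^n+\sum_mc^{n,m}\operatorname{Re}x^m+\operatorname{Im}z^n.$$

These two real channels carry $b_n(\mathbf s,\mathbf s')/2$ and $b_n(\mathbf s',\mathbf s)/2$ bits.

(b) Absorb the lower frequency into $c^{n,m}$. The crosstalk on the two tones is then $\Phi\sum_mc^{n,m}\mathbf x^m$, with $\Phi=\operatorname{diag}(1,\kappa)$. Define the unit vectors

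$$\mathbf v=\frac{(\sqrt\kappa,\,1)}{\sqrt{1+\kappa}},\qquad \mathbf v'=\frac{(1,\,\sqrt\kappa)}{\sqrt{1+\kappa}}.$$

They satisfy

$$\Phi\mathbf v=\sqrt\kappa\,\mathbf v',\qquad \Phi\mathbf v'=(1+\kappa)\mathbf v'-\sqrt\kappa\,\mathbf v,\qquad 1-\langle\mathbf v,\mathbf v'\rangle^2=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

By *Lemma 1*, assume $\mathbf s\ge\mathbf s'$. Line $n$ sends independent complex Gaussian streams of powers $s^n$ and $s'^n$ along $\mathbf v$ and $\mathbf v'$. The power on either tone is a convex combination of $s^n$ and $s'^n$, so the mask holds.

The receiver expands its observation in the basis $(\mathbf v,\mathbf v')$. Each coordinate has noise variance $\sigma^n(\kappa+1)^2/(\kappa-1)^2$. The crosstalk power is $\kappa(A\mathbf s')^n$ in the first coordinate. In the second it is

$$\kappa(A\mathbf s)^n+(1+\kappa)^2(A\mathbf s')^n\le(\kappa^2+3\kappa+1)(A\mathbf s)^n.$$

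Each SINR is thus at least $2^{-\delta(\kappa)}$ times its value in (2). Taking $\mathbf s=\mathbf P$ and $\mathbf s'=\mathbf 0$ gives (4).

In both schemes the crosstalk is Gaussian, with a variance that increases with each $|c^{n,m}|$. Designing for the upper bounds is therefore sufficient. ■

The two static rules need no spectrum management center, and no reoptimization when a line is activated.

### B. Algorithm and Complexity

As in [1], weights $w_n\ge0$ set the operating point and multipliers $\lambda_n\ge0$ price the total power. The Lagrangian on one tone is

$$\mathcal L(\mathbf s,\mathbf s')=\sum_nw_n\rho_n(\mathbf s,\mathbf s')-\frac12\sum_n\lambda_n(s^n+s'^n).$$

*Theorem 2:* Let the PSD of each line range over a grid of at most $G$ values. For every $A\ge0$, the Lagrangian can be maximized exactly with a number of evaluations and arithmetic operations polynomial in $N$ and $G$.

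*Proof:* Encode each of the $2N$ variables $s^n$ and $-s'^n$ by the set of its grid values that it reaches or exceeds. The unions of these sets form a family that is closed under union and intersection, on a ground set of at most $2NG$ elements. The two operations correspond to join and meet.

By *Lemma 1*, and because the power terms are separable, $-\mathcal L$ is submodular on this family. A submodular function on such a family can be minimized in strongly polynomial time [21]. ■

A small grid suffices. Round each PSD down to a value $P^n(1+\epsilon)^{-i}$, or to zero if it is below $\epsilon\sigma^n$. Crosstalk only decreases, so each rate falls by at most $\epsilon\log e$. This grid has $O(1+\epsilon^{-1}\ln(2+P^n/(\epsilon\sigma^n)))$ values.

**Algorithm 1** I/Q spectrum balancing

1. For given $\mathbf w$ and $\boldsymbol\lambda$, maximize $\mathcal L$ on each tone by submodular minimization.
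2. Sum the rates and powers over the tones.
3. Update $(\mathbf w,\boldsymbol\lambda)$ by the ellipsoid method, and repeat.
4. Solve a linear program for the time-sharing weights of the spectra found.

Steps 1 and 2 form a linear optimization oracle. By the equivalence of optimization and separation [22], rate targets and total power constraints can then be handled to any fixed accuracy in polynomial time. The ellipsoid update was applied to OSB in [23].

There is no conflict with Section III-C. Conventional modems impose $\mathbf s=\mathbf s'$, and it is this constraint that destroys the structure in *Lemma 1*.

### C. Optimality Among Gaussian Schemes

A more general modem could spread its signal over many DMT symbols, with any real covariance matrix. This includes all linear alignment schemes on one tone.

*Theorem 3:* Consider one tone with arbitrary phases and $\Gamma=1$. Suppose that the inputs are Gaussian over blocks of $T$ symbols, that their variance in every real direction is at most $P^n/2$, and that crosstalk is treated as noise. Then the rate vector lies in $\mathbb D$. Under (Q), such schemes with time sharing therefore achieve exactly $\mathbb D$.

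*Proof:* Put $d=2T$. Let $K_n$ be twice the real covariance matrix of line $n$, with eigenvalues $p_1^n\ge\dots\ge p_d^n$. The rate is

$$R_n=\frac1d\log\frac{\det(K_n+M_n)}{\det M_n},\qquad M_n=\sigma^nI+\sum_mA^{n,m}O_{n,m}K_mO_{n,m}^T,$$

where the $O_{n,m}$ are orthogonal. Define

$$F(\boldsymbol\nu)=\max_\pi\sum_i\log\big(1+p^n_{\pi(i)}/\nu_i\big),$$

with $\pi$ ranging over permutations. Fiedler's determinant inequality [24] gives $dR_n\le F(\boldsymbol\nu)$, where $\boldsymbol\nu$ lists the eigenvalues of $M_n$.

By Ky Fan's inequality, $\boldsymbol\nu$ is majorized by $(\sigma^n+(A\mathbf p_i)^n)_{i\le d}$. The function $F$ is symmetric and convex, and hence Schur-convex [25]. Finally, $\log(1+p/\nu)$ has a negative mixed derivative, so the best permutation matches the largest $p$ with the smallest $\nu$. Therefore

$$R_n\le\frac1d\sum_{i=1}^db_n(\mathbf p_i,\mathbf p_{d+1-i})=\frac1T\sum_{i=1}^T\rho_n(\mathbf p_i,\mathbf p_{d+1-i}).\qquad■$$

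### D. Capacity

Now allow arbitrary codes and decoders. Consider a band of one or more tones with the same noise levels and masks. Over a block, the channel is

$$Y_n=X_n+\Phi\sum_{m\ne n}c^{n,m}X_m+Z_n. \tag{13}$$

The known operator $\Phi$ multiplies tone $k$ by a complex number $\phi_k$, with $1\le|\phi_k|\le\kappa$. The power of line $n$, averaged over the band and the block, is at most $P^n$.

The coefficients $c^{n,m}$ are constant and known to the receivers. The transmitters know only that $|c^{n,m}|^2\le A^{n,m}$, as when crosstalk is specified by a worst-case model. The coefficients may range over the real numbers or over the complex numbers. A rate vector is achievable if the error probability tends to zero uniformly over this range. Codes may be random, with the draw known to all modems, in which case power and error probability are averaged over the draw.

The lines form *classes* if $\sigma^n$ and $P^n$ depend only on the class of $n$, and $A^{n,m}$ for $m\ne n$ depends only on the classes of $n$ and $m$. Lines with the same endpoints are an example.

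*Theorem 4:* Suppose that each class has at least $q\ge3$ lines, and put $L=\max_n\log(1+P^n/\sigma^n)$. Let $\mathbf R$ be achievable on the channel above, with equal rates within each class. Then there is $\mathbf R'\in\mathbb D$ such that

$$R_n\le R'_n+\Delta\quad\forall n,\qquad \Delta\triangleq\log6+\frac{3L}{q-2}+2\log\kappa.$$

*Proof:* See the Appendix. ■

Combining this with *Theorem 1* gives the approximate capacity region.

*Corollary 1:* Under the assumptions of *Theorem 4*, the rate vectors that are equal within classes are characterized by $\mathbb D$:

- to within $\log6+3L/(q-2)$ bits per line, on one tone of type (Q);
- to within $\Delta+\delta(\kappa)$ bits per line and tone, on a pair of tones of type (F).

The noise levels and masks need not be exactly flat. Suppose that each varies by a factor of at most $\zeta$ across the band. Use the best values in the converse and the worst values in *Theorem 1*. Scaling all PSDs by $1/\zeta$ shows that the gap grows by at most $2\log\zeta$.

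The proof of *Theorem 4* measures how much of the signal space a code occupies at each noise level. For a Gaussian signal, this fraction falls as the noise grows. A general code can also occupy little space at *low* noise, where it becomes decodable. The proof removes that advantage by choosing the coefficients of a few lines in each class so that their signals fill the lower levels. What remains is a monotone profile, which is read as a time-shared I/Q spectrum.

### E. Conventional Modems on Arbitrary Channels

The region $\mathbb D$ depends only on the magnitudes. It can be computed even where it cannot be achieved, and it then controls the OSB region.

*Theorem 5:* Consider any channel (1) with mask constraints.

(a) For every $\mathbf R\in\mathbb D$ there is $\mathbf R'\in\mathbb B$ with $C_n-R'_n\le2(C_n-R_n)$ for all $n$.

(b) For any weights and PSD grid, conventional spectra whose weighted crosstalk loss is at most twice the minimum on that grid can be found in polynomial time.

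*Proof:* For $\mathbf s\ge\mathbf s'$,

$$b_n(\mathbf s',\mathbf s')\ge b_n(\mathbf s',\mathbf s)=2\rho_n(\mathbf s,\mathbf s')-b_n(\mathbf s,\mathbf s')\ge2\rho_n(\mathbf s,\mathbf s')-C_n.$$

With *Lemma 1* and convex combinations, this proves (a).

For (b), apply *Theorem 2* on each tone with $\boldsymbol\lambda=\mathbf 0$, and transmit $\mathbf s\wedge\mathbf s'$. The maximum over pairs is at least the conventional maximum, so the same inequality gives the claim. ■

By Section III-C, no polynomial-time algorithm improves the factor in (b), unless P = NP or the unique games conjecture fails.

*Corollary 2:* On one tone with arbitrary phases, under the assumptions of *Theorem 4*, suppose that some code has crosstalk losses $\ell_n$. Then conventional spectrum balancing with time sharing achieves losses of at most $2\ell_n+2\Delta$.

## V. Performance

### A. Equal Lines

Let all lines have the same crosstalk-free rate $C$, and let $A^{n,m}=A>0$ for all $m\ne n$. Let $S$ be the sum of the PSDs. Every line except the strongest has $s^n\le S/2$, so its SINR is at most $2s^n/(AS)$. By concavity, every point of $\mathbb B$ satisfies

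$$\sum_nR_n\le C+(N-1)\log\left(1+\frac{2}{\Gamma(N-1)A}\right)\le C+\frac{2\log e}{\Gamma A}. \tag{14}$$

The OSB sum rate is thus bounded as lines are added. Under (Q), the static rule achieves $NC/2$. The gain grows linearly in $N$, and the factor of two in *Theorem 5*(a) cannot be reduced.

Table I evaluates the first bound in (14) for $N=50$, $(N-1)A=-18$ dB, and $\Gamma=12.8$ dB.

**TABLE I. Average bits per line on one tone of type (Q)**

| Crosstalk-free SNR | Crosstalk-free rate | OSB, upper bound | Static I-only rule |
|---|---|---|---|
| 40 dB | 9.04 | 3.06 | 4.52 |
| 50 dB | 12.36 | 3.12 | 6.18 |
| 60 dB | 15.68 | 3.19 | 7.84 |

With $\Gamma=1$ and an SNR of 50 dB, the gap of *Theorem 4* for this binder is about 3.6 bits.

### B. Small Classes

When a class has few lines, a receiver can gain by decoding them. The following example shows that a term of order $L/q$ is necessary in *Theorem 4*.

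Take two classes of $q\ge3$ lines on one tone, with unit noise and $\Gamma=1$. The first class has $\log(1+P)=L\ge8$. The second has crosstalk-free rate $r=L/(2q)$. The only crosstalk goes from the second class into the first, with a bound $A$ such that $A(2^{r/4}-1)\ge P$.

Use Gaussian codebooks and simultaneous nonunique decoding [26]. For any coefficients, a line of the first class can achieve $L-qr=L/2$ while the second class operates at rate $r$.

Now take any point of $\mathbb D$. Let $\theta$ be the fraction of real dimensions in which a given line of the second class has PSD at least $2^{r/4}-1$. Its rate is at most $\theta r+(1-\theta)r/4$, while each line of the first class has rate at most $(1-\theta)L+1$.

If the former rate is at least $3r/4$, then $\theta\ge2/3$. The latter rate is then at most $L/3+1\le L/2-r/4$. Hence the gap is at least $r/4=L/(8q)$.

### C. Departures From the Model

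Suppose that the true couplings differ from (Q) by errors $e^{n,m}$, with $\sum_m|e^{n,m}|^2P^m\le\eta\sigma^n$. The residual adds at most $\eta$ times the noise on the I component. The static rule therefore loses at most $\frac12\log(1+\eta)$ bits.

Such residuals arise from higher-order coupling and from unequal delays among the pairs. Once they exceed the noise, they limit the rate. The unbounded gain of Section V-A is thus a property of the first-order model, and it has not been tested on measured cables. *Theorems 2*, *3*, and *5* do not depend on that model.

## VI. Conclusion

With quadrature crosstalk, separating the I and Q spectra enlarges the OSB region and removes the exponential search over lines. For large classes of identical lines and worst-case knowledge of the couplings, the resulting region is within a constant gap of the capacity region of each tone. On arbitrary channels under spectral masks, it gives conventional spectra within a factor of two of the smallest crosstalk loss.

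Two problems remain. One is the capacity with joint coding across bands of very different attenuation. The other is how much of the gain survives on measured binders.

## Appendix
## Proof of *Theorem 4*

Information is measured in nats here, and $L$ is converted accordingly. View a block as a real vector of dimension $d$. Scale it so that the noise at receiver $n$ has variance $\sigma^n$ in each coordinate and $\mathcal E\|X_n\|^2\le dP^n$. Let $Z_t$ denote independent Gaussian noise of covariance $tI$.

Let $U$ denote the random draw of the code. Include in $U$ a uniformly random permutation of the lines within each class. The set of channels is invariant under these permutations, so the code remains reliable. The inputs are independent given $U$, and all entropies and Fisher informations below are conditioned on $U$.

Fano's inequality gives

$$R_n\le\frac2d\,I(X_n;Y_n)+o(1), \tag{15}$$

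uniformly over the admissible coefficients. Only real coefficients will be used.

### A. Occupied Fraction of the Signal Space

Let $J$ be the trace of the Fisher information matrix, averaged over $U$. For a random vector $X$, define

$$D_X(v)\triangleq1-\frac{e^v}{d}\,J(X+Z_{e^v}).$$

Write $D_n$ for $D_{X_n}$. Because of the random permutation, $D_n$ depends only on the class of $n$.

We use three standard facts [27]. First, adding an independent vector does not increase $J$. Together with the Cramér–Rao bound and Jensen's inequality, this gives

$$0\le D_n(v)\le\frac{P^n}{P^n+e^v}. \tag{16}$$

Second, de Bruijn's identity gives

$$\frac2d\big[h(X+Z_{e^b})-h(X+Z_{e^a})\big]=\int_a^b(1-D_X),\qquad \frac2d\,I(X;X+Z_{e^\tau})=\int_\tau^\infty D_X. \tag{17}$$

Third, the Blachman–Stam inequality states that $J(\sum V_m)\le\sum\mu_m^2J(V_m)$ for independent $V_m$ and nonnegative weights with $\sum\mu_m=1$.

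Let $W=\sum_mc_mX_m$. Suppose that a set $S$ of lines with $c_m\ne0$, and numbers $x_m>0$, satisfy $\sum_{m\in S}c_m^2x_m=e^v$. Apply the third fact with

$$V_m=c_m(X_m+Z_{x_me^y}),\qquad \mu_m=c_m^2x_me^{-v}.$$

The lines outside $S$ can only reduce the Fisher information. Hence, for every real $y$,

$$D_W(v+y)\ge\sum_{m\in S}\mu_m\,D_m(\ln x_m+y). \tag{18}$$

*Lemma 2:* Let $W=\sum_{m\ne n}c^{n,m}X_m$ and $\sigma=\sigma^n$. For every $\tau\ge\ln\sigma$,

$$\frac2d\,I(X_n;Y_n)\le\int_\tau^\infty D_n+\int_{\ln\sigma}^\tau(1-D_W)+2\ln\kappa.$$

*Proof:* Put $t=e^\tau$. Increasing the noise increases the output entropy, so

$$\begin{aligned}I(X_n;Y_n)&\le h(X_n+\Phi W+Z_t)-h(\Phi W+Z_\sigma)\\&=I(X_n;X_n+\Phi W+Z_t)+\big[h(\Phi W+Z_t)-h(\Phi W+Z_\sigma)\big].\end{aligned}$$

The mutual information on the right is at most $I(X_n;X_n+Z_t)$.

Apply $\Phi^{-1}$ inside both entropies in the bracket; the Jacobians cancel. The covariance of $\Phi^{-1}Z_t$ is at most $tI$, and that of $\Phi^{-1}Z_\sigma$ is at least $\sigma\kappa^{-2}I$. The bracket is therefore at most $h(W+Z_t)-h(W+Z_{\sigma/\kappa^2})$. Now use (17) and $D_W\ge0$. ■

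### B. From a Code to a Spectrum

Set $M=\lfloor(q-1)/2\rfloor$ and $\omega=L/M$. Define the window average

$$\overline D_n(v)\triangleq\frac1\omega\int_v^{v+\omega}D_n.$$

For $0<u<1$, define

$$x^n(u)\triangleq\sup\{e^v:\overline D_n(v)\ge u\},\qquad p^n(u)\triangleq\min\{x^n(u),P^n\},$$

where the supremum of the empty set is zero. Both functions are nonincreasing and depend only on the class of $n$. By (16), $x^n(u)\le P^n(1-u)/u$. Since $\overline D_n$ is continuous,

$$\overline D_n(\ln x^n(u))\ge u\quad\text{whenever }x^n(u)>0. \tag{19}$$

*Lemma 3:* For every $\tau$,

$$\int_\tau^\infty D_n\le\int_0^1\big(\ln p^n(u)-\tau\big)^+du+\ln2+\frac\omega2.$$

*Proof:* Changing the order of integration gives

$$\int_\tau^\infty\overline D_n=\int_\tau^\infty D_n(v)\min\{1,(v-\tau)/\omega\}\,dv\ge\int_\tau^\infty D_n-\frac\omega2.$$

If $u\le\overline D_n(v)$, then $x^n(u)\ge e^v$. Hence

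$$\int_\tau^\infty\overline D_n\le\int_0^1\big(\ln x^n(u)-\tau\big)^+du.$$

Replacing $x^n$ by $p^n$ reduces the right side by at most $\int_0^{1/2}\ln\frac{1-u}{u}\,du=\ln2$. ■

### C. Choice of the Crosstalk Coefficients

Fix a receiver $n$ and write $\sigma=\sigma^n$. Define the nonincreasing function $V(u)\triangleq(A\mathbf p(u))^n$, and the levels $v_i\triangleq\ln\sigma+i\omega$ for $0\le i\le M$.

*Lemma 4:* For each $0\le i<M$, let $u_i$ be either zero or a number in $(0,1)$ with $V(u_i)\ge2e^{v_i}$. There is one admissible choice of the coefficients $c^{n,m}$ such that

$$\frac1\omega\int_{v_i}^{v_{i+1}}D_W\ge u_i\quad\text{for all }0\le i<M.$$

*Proof:* In each class, reserve $M$ lines other than $n$, one for each index $i$. Give every unreserved line $m\ne n$ the coefficient $\sqrt{A^{n,m}}$. At least half of the lines other than $n$ in each class are unreserved. So, whenever $u_i>0$,

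$$\sum_{m\text{ unreserved}}A^{n,m}x^m(u_i)\ge\frac{V(u_i)}2\ge e^{v_i}.$$

List the positive terms of this sum in any order. Let $S_i$ be the longest initial segment whose sum is at most $e^{v_i}$.

If a remainder $\xi>0$ is left, the next line $m$ in the list has $A^{n,m}x^m(u_i)>\xi$. Take the line reserved for index $i$ in the class of $m$. Give it the coefficient $\sqrt{\xi/x^m(u_i)}$, which is admissible, and add it to $S_i$. Reserved lines that are never used get coefficient zero.

Each reserved line serves only one index, so these choices are consistent. They give

$$\sum_{m\in S_i}(c^{n,m})^2x^m(u_i)=e^{v_i}.$$

Apply (18) and average over $0\le y\le\omega$. The window average of $D_W$ is at least a convex combination of the numbers $\overline D_m(\ln x^m(u_i))$. By (19), each of these is at least $u_i$. For $u_i=0$ there is nothing to prove. ■

### D. Completion of the Proof

Define

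$$\alpha(u)\triangleq\ln p^n(u),\qquad \beta(u)\triangleq\ln\max\{\sigma,\,V(1-u)/2\}.$$

The function $\alpha$ is nonincreasing and $\beta$ is nondecreasing. Put

$$\tau\triangleq\max\Big\{\ln\sigma,\ \sup_u\min\{\alpha(u),\beta(u)\}\Big\}.$$

For every $u$, the number $\tau$ lies between $\alpha(u)$ and $\beta(u)$. To see this, note first that $\tau\ge\min\{\alpha(u),\beta(u)\}$. Next, $\min\{\alpha(u'),\beta(u')\}$ is at most $\alpha(u)$ when $u'\ge u$, and at most $\beta(u)$ when $u'\le u$. Finally, $\ln\sigma\le\beta(u)$. Consequently,

$$(\alpha(u)-\tau)^++(\tau-\beta(u))^+=(\alpha(u)-\beta(u))^+. \tag{20}$$

Also $\tau\le\ln\max\{\sigma,P^n\}\le v_M$. Let $v_r$ be the smallest level with $v_r\ge\tau$.

Let $u_i^*$ be the Lebesgue measure of $\{u:V(u)\ge2e^{v_i}\}$. Since $V$ is nonincreasing, *Lemma 4* applies with each $u_i$ arbitrarily close to $u_i^*$. For $v\ge v_i$, the number $1-u_i^*$ is at most the measure of $\{u:V(u)<2e^v\}$. Therefore, up to an arbitrarily small error,

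$$\begin{aligned}\int_{\ln\sigma}^{v_r}(1-D_W)&\le\omega\sum_{i<r}(1-u_i^*)\le\int_{\ln\sigma}^{v_r}\big|\{u:V(u)<2e^v\}\big|\,dv\\&\le\omega+\int_0^1(\tau-\beta(u))^+du.\end{aligned} \tag{21}$$

Apply *Lemma 2* at the level $v_r$. Bound its first integral by $\int_\tau^\infty D_n$ and *Lemma 3*, and its second integral by (21). With (15) and (20), this gives

$$R_n\le\int_0^1(\alpha(u)-\beta(u))^+du+\ln2+\frac{3\omega}2+2\ln\kappa+o(1).$$

Since $\max\{\sigma,V/2\}\ge(\sigma+V)/3$,

$$(\alpha(u)-\beta(u))^+\le\ln\left(1+\frac{p^n(u)}{\sigma^n+(A\mathbf p(1-u))^n}\right)+\ln3.$$

Moreover, $M\ge(q-2)/2$, so $3\omega/2\le3L/(q-2)$. Returning to bits,

$$R_n\le\int_0^1b_n\big(\mathbf p(u),\mathbf p(1-u)\big)\,du+\Delta+o(1)=2\int_0^{1/2}\rho_n\big(\mathbf p(u),\mathbf p(1-u)\big)\,du+\Delta+o(1).$$

The profile $\mathbf p$ is the same for every receiver, and $\mathbf 0\le\mathbf p(u)\le\mathbf P$. The integrals on the right therefore form a point of $\mathbb D$. These points lie in a compact subset of $\mathbb D$, so letting the block length grow along a subsequence proves the theorem. ■
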